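# A Combined Homotopy with Projective Multipliers for Nonconvex Programming under Boundary Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract:** The infeasible interior point homotopy of Yang, Yu and Xu reaches a KKT point if the constraint gradients are positively independent at all accumulation points of its own path. We extend their homotopy so that the equality multiplier can pass through infinity, and replace this a posteriori assumption by conditions on the data. For $C^3$ data, we assume a bounded deformation of the constraints to a reference system that satisfies the normal cone condition and has no singular feasible point or infeasible stationary point. During the deformation, regularity is required only where an inequality is active, so the feasible set may change its topology. With probability one, all limit points of the path are feasible Fritz John points, and those satisfying MFCQ are KKT points. For a ball and equality constraints that are odd on its boundary, a path with antipodal jumps needs no regularity along the deformation.

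**Key words:** *nonconvex programming, homotopy method, infeasible interior point method, projective multiplier, global convergence*

**Mathematics Subject Classification:** *90C30, 65H20*

## 1 Introduction

This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{1.1}$$

where $f:R^n\to R$, $h:R^n\to R^l$ and $g:R^n\to R^m$ are $C^3$ and $l\ge1$. Let $\Omega$ be the feasible set, $\Omega_1=\{x\mid g(x)\le0\}$ and $\Omega_1^0=\{x\mid g(x)<0\}$.

Probability-one homotopies [3] solve a nonlinear system by following a curve whose regularity comes from Sard's theorem. Feng, Lin and Yu [4] applied them to nonconvex inequality constraints under a normal cone condition; see also Watson [13]. Lin, Li and Yu [8] included equalities, at the price of a feasible starting point. Later work weakened the cone condition, also for multiobjective problems [16]. The recent theorem in [11] still assumes a feasible start, a cone condition at that point, and independent active gradients throughout the feasible set.

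To allow $h(x^{(0)})\neq0$, Yang, Yu and Xu [14] introduced the equations

$$\begin{pmatrix}(1-\mu)(\nabla f(x)+\nabla g(x)y+\nabla h(x)z)+\mu(x-x^{(0)})\\ Yg(x)+\mu e\\ h(x)-\mu z\end{pmatrix}=0. \tag{1.2}$$

Their Theorem 2.3 assumes that $\Omega_1^0$ is nonempty and bounded and that $\Omega_1$ satisfies the normal cone condition. It yields a KKT point provided that the constraint gradients are positively linearly independent (PLI) at every accumulation point of the path. The authors point out that this last assumption is unsatisfactory.

It cannot be replaced by PLI on all of $\Omega_1$, since the Fritz John conditions show that PLI fails at any maximizer of $h_1$ over $\Omega_1$. Nor can it be omitted: in Example 3.2, the path of (1.2) stays away from $\Omega$ for an open set of starting points.

Constraint shifting homotopies [15] have a priori hypotheses. They deform a simple feasible set into $\Omega$ and require a constraint qualification on all the intermediate sets. This has a topological cost. In a compact smooth family satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ) everywhere, all feasible sets are homeomorphic [5]. Thus $\Omega$ must have the topology of the starting set.

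We show that the intermediate constraints need to be regular only where an inequality is active. Our homotopy agrees with (1.2) while $\|z\|\le\rho$, if $g$ is not deformed. For larger $z$ it becomes a constraint shifting homotopy, and $z$ ranges over a projective space. The results are as follows.

1. Under the a priori conditions C1–C4 below, the path reaches $\mu=0$ with probability one. Its limit points are feasible Fritz John points, and are KKT points where MFCQ holds (Theorem 2.2). The set $\Omega$ may be disconnected, and $\|h\|$ may have infeasible local minimizers.
2. Whenever the theorem of [14] applies, our path with $g$ undeformed equals the path of (1.2) for all large $\rho$ (Proposition 2.3).
3. In the constraint shifting setting, regularity of the intermediate sets can be dropped at all points with no active inequality (Theorem 2.4).
4. If $\Omega_1$ is the unit ball, $l\le n$, and $h$ is odd on the sphere, antipodal jumps remove the boundary regularity too (Theorem 2.5). This covers almost all polynomial equality constraints of odd degrees, when the objective is a polynomial with positive definite leading form (Corollary 3.3).

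Several ingredients are known. Normalized Fritz John multipliers were used for local bifurcation analysis and continuation by Poore and Tiahrt [12] and Lundberg and Poore [9]. Jongen, Jonker and Twilt [7] described generic critical curves near a loss of rank. Complex projective multipliers are standard in numerical algebraic geometry [6]. Antipodal identification comes from path-following proofs of the Borsuk–Ulam theorem [1, 10]. What we add is the extension of (1.2) and the global convergence theorems under boundary hypotheses.

Section 2 constructs the homotopy and proves convergence. Section 3 describes path tracing and gives applications.

We write $\nabla h$ for the matrix whose columns are the gradients with respect to $x$, $Y=\mathrm{Diag}(y)$, and $e=(1,\dots,1)^T$. Real projective space is denoted by $P^l$. We identify $(\lambda:\zeta)\in P^l$ with $z=\zeta/\lambda\in R^l$ if $\lambda\ne0$, and write $\|z\|=\infty$ if $\lambda=0$.

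## 2 The Homotopy and Homotopy Path

A point $x\in\Omega$ is a *Fritz John point* if some $(\lambda,\eta,\zeta)\ne0$ satisfies

$$\lambda\nabla f(x)+\nabla g(x)\eta+\nabla h(x)\zeta=0,\qquad \lambda\ge0,\quad \eta\ge0,\quad \eta_ig_i(x)=0\ \ (1\le i\le m). \tag{2.1}$$

It is a *KKT point* if one can take $\lambda=1$.

A *deformation* is a pair of maps $g^\mu(x)$, $h^\mu(x)$, of class $C^3$ in $(x,\mu)$, with $g^0=g$ and $h^0=h$. We call $(g^1,h^1)$ the *reference system*. Put

$$K=\{(x,\mu)\in R^n\times[0,1]\mid g^\mu(x)\le0\},\quad D=\{x\mid g^1(x)\le0\},\quad D^0=\{x\mid g^1(x)<0\}.$$

For $(x,\mu)\in K$, let $I(x,\mu)=\{i\mid g_i^\mu(x)=0\}$, and let $\Lambda(x,\mu)$ be the set of $\eta\in R^m_+$ supported in $I(x,\mu)$.

**Definition 2.1.** A pair $(x,\mu)\in K$ is *PLI-regular* if
$$\nabla g^\mu(x)\eta+\nabla h^\mu(x)\zeta=0,\quad \eta\in\Lambda(x,\mu)\quad\Longrightarrow\quad(\eta,\zeta)=0.$$

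For $x\in\Omega$, PLI-regularity of $(x,0)$ is equivalent to MFCQ. Our hypotheses are the following.

**C1.** $K$ is bounded and $D^0\neq\emptyset$.

**C2** (normal cone condition). For every $x\in D$, $\ \{x+\nabla g^1(x)\eta\mid\eta\in\Lambda(x,1)\}\cap D=\{x\}$.

**C3** (boundary regularity). For every $(x,\mu)\in K$ with $I(x,\mu)\ne\emptyset$:

- (a) $\nabla g^\mu(x)\eta\ne0$ for all nonzero $\eta\in\Lambda(x,\mu)$;
- (b) if $h^\mu(x)=0$, then $(x,\mu)$ is PLI-regular.

**C4** (reference system). There are no $x\in D$, $\eta\in\Lambda(x,1)$, $\zeta\ne0$ and $\kappa\ge0$ with
$$\nabla g^1(x)\eta+\nabla h^1(x)\zeta=0,\qquad h^1(x)=\kappa\zeta.$$

Conditions C2 and C4 concern only the reference system. Both hold for a *standard reference*: $g^1$ is convex and $h^1(x)=A^T(x-\bar x)$, with $\bar x\in D^0$ and $\operatorname{rank}A=l$. Indeed, C2 follows from convexity. For active $i$ we have $\nabla g_i^1(x)^T(x-\bar x)>0$, which gives C3(a) at $\mu=1$. Multiplying the first equation of C4 by $x-\bar x$ gives $\eta=0$, and then $A\zeta=0$, which is impossible.

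Fix a piecewise polynomial $C^2$ function $\varphi:R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[4,\infty)$. Given $\rho>0$, $x^{(0)}\in D^0$, $B\in R^{n\times l}$ and $c\in R^l$, set

$$\theta=\varphi(\|z\|^2/\rho^2),\qquad \nu=\mu(1-\mu),\qquad M=(1-\theta)(1-\mu)\nabla h(x)+\theta(\nabla h^\mu(x)+\nu B).$$

For $w=(x,y,z)$ define

$$H(w,\mu)=\begin{pmatrix}H_1\\H_2\\H_3\end{pmatrix}=\begin{pmatrix}(1-\mu)(\nabla f(x)+\nabla g^\mu(x)y)+\mu(x-x^{(0)})+Mz\\ Yg^\mu(x)+\mu e\\ (1-\theta)(h(x)-\mu z)+\theta(h^\mu(x)+\nu c)\end{pmatrix}. \tag{2.2}$$

For $\|z\|\ge2\rho$, neither $M$ nor $H_3$ depends on $z$. Both therefore extend as $C^2$ functions to $z\in P^l$, with $\theta=1$ and $(1-\theta)z=0$ at infinity. We extend the equation $H_1=0$ by homogenizing it:

$$\lambda\big[(1-\mu)(\nabla f(x)+\nabla g^\mu(x)y)+\mu(x-x^{(0)})\big]+M\zeta=0,\qquad z=(\lambda:\zeta). \tag{2.3}$$

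Let $Z$ be the set of $(x,y,z,\mu)\in R^n\times R^m\times P^l\times(0,1]$ satisfying $g^\mu(x)<0$, (2.3) and $H_2=H_3=0$. On $Z$ we have $y_i=-\mu/g_i^\mu(x)>0$. If $\rho>\max_D\|h\|$, then $Z$ contains $(w^{(0)},1)$, where

$$w^{(0)}=(x^{(0)},y^{(0)},h(x^{(0)})),\qquad y_i^{(0)}=-1/g^1_i(x^{(0)}).$$

Let $\Gamma$ be the connected component of $Z$ containing this point.

**Theorem 2.2.** *Suppose that C1–C4 hold. There are $\rho_0,\delta>0$, independent of $f$, with the following property. For each $\rho\ge\rho_0$ and almost all $(x^{(0)},B,c)$ with $x^{(0)}\in D^0$ and $\|B\|+\|c\|<\delta$:*

1. *$\Gamma$ is a $C^2$ curve, diffeomorphic to $[0,\infty)$, which starts at $(w^{(0)},1)$ and along which $\mu\to0$.*
2. *Its $x$-component is bounded. Each limit point $x^*$ as $\mu\to0$ is feasible and is a Fritz John point of (1.1). If MFCQ holds at $x^*$, then $x^*$ is a KKT point.*
3. *If MFCQ holds on $\Omega$, then $(y,z)$ is finite and bounded on a tail of $\Gamma$, and every limit point of $(x,y,z)$ as $\mu\to0$ solves the KKT system.*

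*Proof.* **Step 1: regularity for $0<\mu<1$.** We use the parametrized Sard theorem [3]: if $0$ is a regular value of a $C^2$ map $F(p,\cdot)$ jointly in the parameter $p$ and the variable, and the variable has dimension at most one more than the target, then $0$ is a regular value of $F(p,\cdot)$ for almost all $p$.

Consider a zero of $H$ with $z$ finite, and put $G=\mathrm{Diag}(g^\mu(x))$, which is nonsingular.

- If $\theta(z)=0$, then $\nabla\theta(z)=0$, because $\theta\ge0$. The derivative of $H$ with respect to $(x^{(0)},y,z)$ is block triangular, with diagonal blocks $-\mu I$, $G$, $-\mu I$.
- If $\theta(z)>0$, the derivative with respect to $(x^{(0)},y,c)$ is block triangular, with diagonal blocks $-\mu I$, $G$, $\theta\nu I$.

Near infinity use (2.3) with $\|\zeta\|=1$ and $|\lambda|<1/(2\rho)$. The derivative with respect to $(B,y,c)$ is block triangular, with the surjective diagonal blocks $\dot B\mapsto\nu\dot B\zeta$, $G$ and $\nu I$.

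Hence, for almost all parameters, $Z\cap\{\mu<1\}$ is a one-dimensional $C^2$ manifold without boundary. This includes its points with $\|z\|=\infty$.

**Step 2: limit equations.** Take any sequence $(x^{(k)},y^{(k)},z^{(k)},\mu_k)$ in $Z$. Write $z^{(k)}=(\lambda_k:\zeta^{(k)})$ with $\lambda_k\ge0$, and put $\eta^{(k)}=\lambda_k(1-\mu_k)y^{(k)}$. Scale the representative so that $\|(\lambda_k,\eta^{(k)},\zeta^{(k)})\|=1$. Since $K$ and $P^l$ are compact, along a subsequence

$$(x^{(k)},z^{(k)},\mu_k)\to(x^*,z^*,\mu_*),\qquad(\lambda_k,\eta^{(k)},\zeta^{(k)})\to(\lambda,\eta,\zeta),$$

where $(\lambda,\eta,\zeta)$ is a unit vector with $\lambda\ge0$ and $\eta\ge0$. With stars denoting limit values, we obtain

$$\begin{gathered}\lambda\big[(1-\mu_*)\nabla f(x^*)+\mu_*(x^*-x^{(0)})\big]+\nabla g^{\mu_*}(x^*)\eta+M_*\zeta=0,\\ \eta_i\,g_i^{\mu_*}(x^*)=-\lambda\nu_*\ \ (1\le i\le m),\qquad H_3(x^*,z^*,\mu_*)=0.\end{gathered} \tag{2.4}$$

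In particular, $\eta\in\Lambda(x^*,\mu_*)$ whenever $\lambda\nu_*=0$. If $\lambda>0$, then

$$(1-\mu_k)y^{(k)}\to\eta/\lambda,\qquad z^{(k)}\to\zeta/\lambda. \tag{2.5}$$

If $(\lambda,\zeta)=0$, then (2.4) contradicts C3(a). Thus $(\lambda,\zeta)\ne0$ and $z^*=(\lambda:\zeta)$.

**Step 3: the level $\mu=1$.** For $\mu_*=1$, dropping stars, (2.4) says that $\eta\in\Lambda(x,1)$ and

$$\lambda(x-x^{(0)})+\nabla g^1(x)\eta+\theta\nabla h^1(x)\zeta=0,\qquad(1-\theta)z=(1-\theta)h(x)+\theta h^1(x). \tag{2.6}$$

This system does not involve $f$, $B$ or $c$. We claim that there is $\rho_0>\max_D\|h\|$ such that, for $\rho\ge\rho_0$ and $x^{(0)}\in D$, every solution with $x\in D$, $\lambda\ge0$ and $z=(\lambda:\zeta)$ has $\|z\|\le\rho$.

Otherwise there are $\rho_j\to\infty$, starting points in $D$, and corresponding solutions with $\|z^{(j)}\|>\rho_j$ and $\|(\lambda_j,\eta^{(j)},\zeta^{(j)})\|=1$. Then $\zeta^{(j)}\ne0$ and $\lambda_j\le1/\rho_j$. Put $u^{(j)}=\zeta^{(j)}/\|\zeta^{(j)}\|$ and write $(1-\theta_j)z^{(j)}=\kappa_ju^{(j)}$ with $\kappa_j\ge0$. The second equation of (2.6) bounds $\kappa_j$, so $1-\theta_j\le\kappa_j/\rho_j\to0$. A subsequential limit satisfies

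$$\nabla g^1(x)\eta+\nabla h^1(x)\zeta=0,\qquad h^1(x)=\kappa u,\qquad\zeta=\|\zeta\|u,$$

with $\eta\in\Lambda(x,1)$, $\kappa\ge0$ and $\|(\eta,\zeta)\|=1$. By C3(a), $\zeta\ne0$. This contradicts C4 and proves the claim.

Let $\rho\ge\rho_0$. Every limit with $\mu_*=1$ now has $\theta_*=0$ and $\lambda>0$. Hence $x^{(0)}=x^*+\nabla g^1(x^*)\eta/\lambda$ and $z^*=h(x^*)$. By C2, $x^*=x^{(0)}$, and then $y^{(k)}\to y^{(0)}$. Since this applies to every subsequence, *every sequence in $Z$ with $\mu_k\to1$ converges to $(w^{(0)},1)$*.

In particular, $(w^{(0)},1)$ is the only point of $Z$ with $\mu=1$. Near it $\theta\equiv0$, and at it $\partial H/\partial w$ is block triangular with diagonal blocks $I$, $G$, $-I$. By the implicit function theorem and Step 1, $Z$ is a one-dimensional manifold whose only boundary point is $(w^{(0)},1)$.

**Step 4: compactness away from $\mu=0$.** Consider the system

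$$\begin{gathered}h^\mu(x)+\nu c=0,\qquad\nabla g^\mu(x)\eta+(\nabla h^\mu(x)+\nu B)\zeta=0,\\ (x,\mu)\in K,\qquad\eta\in\Lambda(x,\mu),\qquad\|(\eta,\zeta)\|=1.\end{gathered} \tag{2.7}$$

The second line, together with $I(x,\mu)\ne\emptyset$, defines a compact set. By C3(b), the first line has no solution in this set when $(B,c)=0$. Choose $\delta>0$ so that this remains true for $\|B\|+\|c\|<\delta$.

Take a sequence in $Z$ with $\mu_k\ge\varepsilon>0$ and pass to a subsequence as in Step 2. There are three cases.

(i) $\mu_*=1$. The sequence converges in $Z$ by Step 3.

(ii) $\mu_*<1$ and $I(x^*,\mu_*)=\emptyset$. Then $y_i^{(k)}=-\mu_k/g_i^{\mu_k}(x^{(k)})$ converges. The limit belongs to $Z$, whether or not $z^*$ is finite.

(iii) $\mu_*<1$ and $I(x^*,\mu_*)\ne\emptyset$. Since $\nu_*>0$, an active index in (2.4) gives $\lambda=0$. Thus $\theta_*=1$, and the limit solves (2.7) with an active inequality. This contradicts the choice of $\delta$.

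So $Z\cap\{\mu\ge\varepsilon\}$ is compact. The component $\Gamma$ is a connected one-dimensional manifold with exactly one boundary point, hence is diffeomorphic to $[0,\infty)$. It is closed in $Z$, so $\Gamma\cap\{\mu\ge\varepsilon\}$ is compact for each $\varepsilon>0$. Therefore $\mu\to0$ along $\Gamma$.

**Step 5: the level $\mu=0$.** The $x$-component is bounded by C1. Apply Step 2 to any sequence in $Z$ with $\mu_k\to0$. At $\mu=0$ we have $M=\nabla h(x)$ and $H_3=h(x)$ for every $z\in P^l$. Hence (2.4) gives $x^*\in\Omega$ and (2.1).

If MFCQ holds at $x^*$, then $\lambda>0$, and by (2.5) the multipliers converge along the subsequence to KKT multipliers. If MFCQ holds on $\Omega$, this excludes any sequence with $\mu_k\to0$ and $\|(y^{(k)},z^{(k)})\|\to\infty$, which proves the last assertion. ∎

**Remark.** a) Let $g^\mu\equiv g$. If C1–C4 hold for $h$, they hold for $h+q$, where $q$ is any $C^3$ map vanishing near $\Omega_1\setminus\Omega_1^0$: use the deformation $h^\mu+(1-\mu)q$. Thus C1–C4 place no restriction on $h$ in a compact subset of $\Omega_1^0$.

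b) Feasibility of (1.1) is a conclusion of the theorem. Hence C3(b) cannot be deleted: on a ball with a standard reference, $h(x)=\|x\|^2+1$ satisfies all the other hypotheses.

c) As in [14], the KKT point need not be a local minimizer.

The next result shows that the convergence statement of [14] is retained, without C3 or C4.

**Proposition 2.3.** *Let $g^\mu\equiv g$ and assume C1. Suppose that $0$ is a regular value of the map in (1.2), and let $\Gamma'$ be its path from $(w^{(0)},1)$ in $0<\mu\le1$. If $(x,0)$ is PLI-regular for every accumulation point $x$ of the $x$-component of $\Gamma'$, then $z$ is bounded on $\Gamma'$. Moreover, $\Gamma=\Gamma'$ for all $\rho>\sup_{\Gamma'}\|z\|$ and all $h^\mu$, $B$, $c$.*

*Proof.* Suppose that $\|z^{(k)}\|\to\infty$ on $\Gamma'$. Since $h(x^{(k)})=\mu_kz^{(k)}$ is bounded, $\mu_k\to0$. Divide the first two equations of (1.2) by $\|(y^{(k)},z^{(k)})\|$. A subsequential limit violates PLI-regularity. So $z$ is bounded on $\Gamma'$.

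The two zero sets coincide on $\{\|z\|\le\rho\}$. The path $\Gamma'$ lies in $\{\|z\|<\rho\}$ and is open and closed in the zero set of (1.2). It is therefore open and closed in $Z$. ∎

We next treat pure constraint shifting, where all hypotheses refer to the sets $\Omega(\mu)=\{x\mid g^\mu(x)\le0,\ h^\mu(x)=0\}$.

**Theorem 2.4.** *Suppose that $\bigcup_{0\le\mu\le1}\Omega(\mu)$ is bounded, C3(b) holds, and $(x,1)$ is PLI-regular for all $x\in\Omega(1)$. Let $x^{(0)}\in\Omega(1)\cap D^0$ satisfy*

$$x^{(0)}=x+\nabla g^1(x)\eta+\nabla h^1(x)\zeta,\quad x\in\Omega(1),\quad\eta\in\Lambda(x,1)\quad\Longrightarrow\quad x=x^{(0)}. \tag{2.8}$$

*Take $\theta\equiv1$, and add $\nu a$, with $a\in R^n$, to $H_1$ and to the bracket in (2.3). Then conclusions 1–3 of Theorem 2.2 hold, with $w^{(0)}=(x^{(0)},y^{(0)},0)$, for almost all sufficiently small $(a,B,c)$.*

*Proof.* Choose an open ball $O$ containing all $\Omega(\mu)$. On the compact set $\{(x,\mu)\in K\mid x\in\partial O\}$, the map $h^\mu$ has no zero. So for small $c$, no point of $Z$ lies over $\partial O$. Restrict $K$ and $Z$ to $x\in\overline O$.

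Step 1 holds with $a$ in place of $x^{(0)}$. Step 2 gives (2.4), with the extra term $\lambda\nu_*a$, and (2.5). We do not need its final assertion $(\lambda,\zeta)\ne0$: since $\theta\equiv1$, every limit with $\lambda=0$ solves (2.7).

At $\mu_*=1$, PLI-regularity therefore gives $\lambda>0$. Then (2.8) gives $x^*=x^{(0)}$, so $\eta=0$. Since $\nabla h^1(x^{(0)})$ has rank $l$, also $\zeta=0$. A kernel vector of $\partial H/\partial w$ at $(w^{(0)},1)$ satisfies $\dot x+\nabla h^1\dot z=0$ and $(\nabla h^1)^T\dot x=0$. Hence $\dot x=0$ and $\dot z=0$, and then $\dot y=0$. This proves the conclusions of Step 3. Steps 4 and 5 apply unchanged. ∎

Under a symmetry condition, the path can be continued even in case (iii).

**Theorem 2.5.** *Let $g(x)=(\|x\|^2-1)/2$ and $l\le n$. Let $f,h$ be $C^3$ near the closed unit ball, with $h(-x)=-h(x)$ for $\|x\|=1$. Take $g^\mu=g$ and $h^\mu=(1-\mu)h+\mu A^Tx$, where $\operatorname{rank}A=l$. In (2.2), replace $c$ by $E^Tx+(1-\|x\|^2)c$, with $E\in R^{n\times l}$.*

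*For every sufficiently large $\rho$ and almost all $(x^{(0)},B,E,c)$ with $\|x^{(0)}\|<1$, the curve $\Gamma$ extends to a path along which $\mu\to0$. This path consists of $C^2$ arcs joined by jumps $x\mapsto-x$ on the sphere at fixed $\mu$. Its limit points as $\mu\to0$ are feasible Fritz John points. If MFCQ holds on $\Omega$, they are KKT points and the number of jumps is finite.*

*Proof.* Conditions C1, C2, C3(a) and C4 hold. Steps 1–3 and 5 remain valid; the diagonal block belonging to $c$ is merely multiplied by $s=1-\|x\|^2>0$.

Eliminate $y=2\mu/s$ and substitute $\lambda=\sigma s$. Equation (2.3) becomes

$$\sigma\big[s\big((1-\mu)\nabla f(x)+\mu(x-x^{(0)})\big)+2\nu x\big]+M\zeta=0. \tag{2.9}$$

Let $N$ be the set of $(x,(\sigma:\zeta),\mu)$ with $\|x\|\le1$ and $0<\mu\le1$, excluding the points where both $s=0$ and $\zeta=0$. The map $z=(\sigma s:\zeta)$ is smooth on $N$, and $\theta\equiv1$ near $s=0$. The solution set of (2.9) and $H_3=0$ in $N$ is $\bar Z=Z\cup S$, where $S$ is given by

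$$\|x\|=1,\quad\zeta\ne0,\qquad2\nu\sigma x+(\nabla h^\mu(x)+\nu B)\zeta=0,\qquad h^\mu(x)+\nu E^Tx=0. \tag{2.10}$$

On $S$ normalize $\|\zeta\|=1$. Then $t=2\nu\sigma$ is bounded. A sequence in $S$ with $\mu\to1$ would give in the limit $tx+A\zeta=0$ and $A^Tx=0$. These imply $t=0$ and $A\zeta=0$, which is impossible. So $S$ stays away from $\mu=1$.

The derivative of the two equations in (2.10) with respect to $(B,E)$ is surjective, because $\zeta\ne0$ and $x\ne0$. For almost all parameters, $0$ is therefore also a regular value of the system restricted to $s=0$. Consequently $\bar Z$ is a one-dimensional manifold with boundary $S\cup\{(w^{(0)},1)\}$.

We check that $\bar Z\cap\{\mu\ge\varepsilon\}$ is compact. On $S\cap\{\mu\ge\varepsilon\}$, $\nu$ is bounded away from zero, so $\sigma$ is bounded and this set is compact. For sequences in $Z$, cases (i) and (ii) are as before. In case (iii), (2.4) gives $\|z^*\|=\infty$, so we may normalize $\|\zeta^{(k)}\|=1$. The bracket in (2.9) tends to $2\nu_*x^*\ne0$. Hence $\sigma_k$ is bounded, and a subsequence converges to a point of $S$. In particular, the discrete set $S\cap\{\mu\ge\varepsilon\}$ is finite.

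Put $\Pi_x=I-xx^T$. The component of (2.10) along $x$ determines $\sigma$. Thus the points of $S$ correspond bijectively to the triples $(x,\pm\zeta,\mu)$, with $x,\zeta$ unit vectors and $0<\mu<1$, that satisfy

$$\Pi_x(\nabla h^\mu(x)+\nu B)\zeta=0,\qquad h^\mu(x)+\nu E^Tx=0.$$

Since $h^\mu$ is odd on the sphere, $\Pi_{-x}\nabla h^\mu(-x)=\Pi_x\nabla h^\mu(x)$. So $x\mapsto-x$ defines an involution of $S$ that preserves $\mu$ and has no fixed point.

Identify the paired points. The result is a topological one-dimensional manifold with one boundary point, in which the sets $\{\mu\ge\varepsilon\}$ are compact. The component of that point is homeomorphic to $[0,\infty)$, and $\mu\to0$ along it. As $Z$ is dense in $\bar Z$, Step 5 applies to all its limit points.

Finally, suppose that $S$ is infinite. Then it contains a sequence with $\mu\to0$. In the limit, $x\in\Omega$, $\|x\|=1$ and $tx+\nabla h(x)\zeta=0$ with $\zeta\ne0$. Changing the sign of $(t,\zeta)$ if necessary gives $t\ge0$, so MFCQ fails at $x$. ∎

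## 3 Implementation and Examples

To trace the path of Theorem 2.2 or 2.4, use the unknowns $(x,y,\lambda,\zeta,\mu)$ and the equations (2.3), $H_2=H_3=0$ and $\lambda^2+\|\zeta\|^2=1$. The sphere is a double cover of $P^l$, so $\Gamma$ lifts to a curve on which this system has a Jacobian of full row rank. Standard predictor–corrector methods [2] therefore apply.

The steps must preserve $g^\mu(x)<0$ and $0<\mu\le1$, but must allow $\lambda$ to change sign. A passage of $z$ through infinity is then a regular point of the computed curve. We make no claim about computational cost, and the following applications are verified analytically.

**Corollary 3.1.** *Write $x=(\xi,u)\in R^l\times R^{n-l}$. Let $\Omega_1=X\times U$, where $X$ and $U$ are bounded and are defined by convex inequalities in $\xi$ and $u$ respectively, with Slater points $\bar\xi$ and $\bar u$. Suppose that*

- *$(\xi-\bar\xi)^Th(\xi,u)>0$ on $\partial X\times U$;*
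- *$\nabla_\xi h$ has no real eigenvalue $\le0$ on $X\times\partial U$.*

*Then Theorem 2.2 applies with $g^\mu=g$ and $h^\mu=(1-\mu)h+\mu(\xi-\bar\xi)$.*

*Proof.* The reference is standard and $g^\mu$ is constant in $\mu$, so only C3(b) needs checking. By the first assumption, $h^\mu$ has no zero on $\partial X\times U$. At a boundary zero, therefore, only constraints on $u$ are active. The $\xi$-component of a dependence relation reads $((1-\mu)\nabla_\xi h+\mu I)\zeta=0$. The second assumption gives $\zeta=0$, and C3(a) gives $\eta=0$. ∎

**Example 3.2.** On the box $|\xi|\le3$, $|u|\le2$, described by four linear inequalities, let

$$h(\xi,u)=\xi(\xi^2+u^2-3)+\gamma,\qquad\gamma\in\{1,3\}.$$

We have $\xi h\ge54-3\gamma>0$ for $|\xi|=3$, and $h_\xi=3\xi^2+1>0$ for $|u|=2$. So Corollary 3.1 applies with $\bar\xi=0$. The critical values of $h$ are $\gamma$ and $\gamma\pm2$, which are nonzero. Together with C3(b), this gives MFCQ on $\Omega$. Hence, for every $C^3$ objective, all limit points of the path of Theorem 2.2 are KKT points.

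*For $\gamma=3$, the homotopy (1.2) fails.* Take $f=-\xi$ and any starting point $(\xi_0,u_0)$ in $W=(0,3)\times(-1,1)$. Eliminating the multipliers from (1.2) gives

$$\begin{aligned}(1-\mu)\Big(-1+\frac{2\mu\xi}{9-\xi^2}+\frac{h\,h_\xi}{\mu}\Big)+\mu(\xi-\xi_0)&=0,\\ (1-\mu)\Big(\frac{2\mu u}{4-u^2}+\frac{2\xi u\,h}{\mu}\Big)+\mu(u-u_0)&=0.\end{aligned}$$

For $\xi\ge0$ we have $h\ge\xi^3-3\xi+3\ge1$. The first left side is negative when $\xi=0$ and $|u|\le1$. The second has the sign of $u$ when $|u|=1$ and $\xi\ge0$. The path is also interior to the box. It therefore stays in $W$, where $h\ge1$.

*For $\gamma=1$, no everywhere regular constraint shifting exists.* The function $h(\cdot,0)$ has zeros of both signs in $(-3,3)$, while $h(0,u)=1$. So $\Omega$ is disconnected.

On the other hand, a compact set $\Omega(1)$ satisfying MFCQ and (2.8) is connected. Otherwise split it into two disjoint nonempty closed parts. In the part not containing $x^{(0)}$, a point nearest to $x^{(0)}$ is a KKT point of the squared distance, contrary to (2.8). By the homeomorphism theorem of [5], no compact smooth deformation satisfying MFCQ everywhere joins such a set to $\Omega$.

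Our last application has no inequality constraints and needs no deformation hypothesis.

**Corollary 3.3.** *Consider $\min\{f(x)\mid h(x)=0\}$ with $l\le n$. Let $f$ be a polynomial of degree $d\ge2$ with positive definite leading form. Let $h_j$ be polynomials of odd degrees $d_j$, whose leading forms $h_j^*$ have linearly independent gradients at every nonzero common real zero.*

*After the substitution $x=2v/(1-\|v\|^2)$ and the rescaling (3.1) below, Theorem 2.5 applies. For large $\rho$ and almost all parameters, its path has finitely many jumps, and $x$ converges to a single feasible Fritz John point. This is a KKT point if $\nabla h$ has rank $l$ there.*

By Sard's theorem, both rank conditions hold for almost all coefficient vectors of $h$ with the given degrees.

*Proof.* Put $s=1-\|v\|^2$. The substitution is a diffeomorphism from the open unit ball onto $R^n$. Choose $b$ with $f+b>0$ on $R^n$. The polynomial $F(v)=s^d(f(2v/s)+b)$ is positive on the closed ball. Define

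$$\hat f(v)=-sF(v)^{-1/d},\qquad\hat h_j(v)=s^{d_j}h_j(2v/s). \tag{3.1}$$

These functions are smooth near the closed ball. Inside it, $\hat f=-(f+b)^{-1/d}$. On the sphere, $\hat h_j(v)=h_j^*(2v)$ is odd. So Theorem 2.5 applies to $\hat f$ and $\hat h$.

No Fritz John point lies on the sphere. At such a point $\nabla\hat f=2F^{-1/d}v$, and (2.1) would read

$$(2\lambda F^{-1/d}+\eta)v+\nabla\hat h(v)\zeta=0.$$

Since $h_j^*(2v)=0$, Euler's identity gives $\Pi_v\nabla\hat h_j(v)=2\nabla h_j^*(2v)$. Applying $\Pi_v$ yields $\zeta=0$, and then $\lambda=\eta=0$, a contradiction.

In the open ball, Fritz John points of the new problem correspond to those of the original one. Indeed, $\hat f$ is a function of $f$ with positive derivative, and each $\hat h_j$ is a positive multiple of $h_j$.

All the functions involved, including $\theta$, are semialgebraic. Hence the discrete set $S$ is finite. By cell decomposition, for small $\varepsilon$ the set $Z\cap\{\mu<\varepsilon\}$ is a finite disjoint union of graphs of continuous semialgebraic maps of $\mu\in(0,\varepsilon)$. A tail of the path lies in one of these graphs. Its $v$-component is bounded and semialgebraic, so it converges as $\mu\to0$. The limit is a Fritz John point and therefore lies in the open ball, so $x$ converges too. If $\nabla h$ has rank $l$ at the limit, then $\lambda>0$ in (2.1). ∎
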